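\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{example}{\bf Example}[section]

\newenvironment{proof}{\begin{trivlist}\item[\hspace{\labelsep}{\bf\noindent Proof. }]}{\hfill $\Box$\end{trivlist}\par}

\title{\bf Critical age, hazard rate and characterizations by residual varentropy for lifetimes with log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the residual varentropy of a random lifetime determines its distribution. For log-concave densities the answer depends on a `critical age', which precedes the mode. Two lifetimes with log-concave densities, the same support and the same residual varentropy are identically distributed if both densities vanish at the origin. More generally, it suffices that both lifetimes satisfy $1+H(X)+\log f(0)\leq\sqrt{1+V(X)}$, where $f$, $H$ and $V$ denote density, entropy and varentropy. No positive constant can be added to the right-hand side.

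We then consider $C^1$ log-concave densities on $(0,\infty)$ whose residual varentropy increases after the mode and has derivative bounded above. Such a density is determined among all positive $C^1$ densities if and only if the above inequality holds and the hazard rate is unbounded. In this sense the Weibull laws with shape greater than one are determined by their residual varentropy, whereas the half-normal and the log-concave gamma laws are not. A left-truncated standard normal law is determined exactly when the truncation point does not exceed a constant close to $-0.607$.

\medskip\noindent
{\bf Keywords}: Residual Varentropy; Residual Entropy; Characterization; Log-concavity; Hazard Rate.

\medskip\noindent
{\bf Mathematics Subject Classification (MSC)}: 62E10; 60E05; 62N05; 94A17
\end{abstract}

\section{Introduction}\label{sec:intro}

Many functions of age used in reliability theory, such as the hazard rate and the mean residual life, identify the lifetime distribution. The varentropy $V(X_t)$ of the residual lifetime $X_t$ is an unlikely candidate for this property. The varentropy is invariant under affine maps, so that no single value $V(X_t)$ says anything about the scale of $X_t$. For instance, all exponential lifetimes have residual varentropy identically equal to $1$. In this paper we study when the whole function $t\mapsto V(X_t)$ nevertheless determines $X$.
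\par
Three lines of earlier work lead to this question.
\\
(a) \ The analogous problem for the residual entropy was raised by Ebrahimi \cite{Ebr} and reconsidered by Belzunce {\em et al.}\ \cite{BNRA}, who obtained uniqueness for increasing residual entropy. See Kayid \cite{Kayid} for the residual extropy. In these cases the hazard rate at each age solves a scalar equation whose coefficients are known.
\\
(b) \ Di Crescenzo and Paolillo \cite{DP} introduced the residual varentropy, computed its derivative and examined the case in which it is constant. The past varentropy is studied in Buono {\em et al.}\ \cite{BLP} and in Sharma and Kundu \cite{SK}. The derivative of $V(X_t)$ involves two unknown functions, the hazard rate and the residual entropy, so that the method of (a) does not apply. We know of no uniqueness result for a non-constant residual varentropy.
\\
(c) \ Di Crescenzo, Paolillo and Su\'arez-Llorens \cite{DPS} compare varentropies through the pdf-related distribution, i.e.\ the law of $f(X)$, where $f$ is the probability density function (pdf) of $X$. They note that densities with the same rearrangement have the same varentropy. They also obtain monotonicity and bounds for $V(X_t)$ at ages beyond the mode, with the Weibull law as main example.
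\par
We show that the ages beyond the mode do not suffice to identify the Weibull tail, and that the missing information lies at a specific earlier age. This {\em critical age} exists, for a log-concave pdf which is eventually strictly decreasing, if and only if
\begin{equation}\label{eq:C}
1+H(X)+\log f(0)\leq \sqrt{1+V(X)}, \tag{C}
\end{equation}
where $H(X)$ is the differential entropy. Condition \eqref{eq:C} holds, in particular, when $f(0)=0$. For lifetimes with a given support, our main results are the following.
\begin{itemize}
\item[(i)] The residual varentropy is injective on the log-concave lifetimes satisfying \eqref{eq:C} (Theorem \ref{th:inj}).
\item[(ii)] Among log-concave pdf's which are eventually strictly decreasing, the residual varentropy and the limit of the hazard rate together determine the distribution (Theorem \ref{th:terminal}).
\item[(iii)] Let $f$ be log-concave and $C^1$ on $(0,\infty)$, and let $V(X_t)$ increase after the mode and have derivative bounded above. Then $X$ is determined among all lifetimes with positive $C^1$ pdf, of any shape, if and only if \eqref{eq:C} holds and the hazard rate is unbounded. Otherwise a continuum of such lifetimes has the same residual varentropy (Theorems \ref{th:free}--\ref{th:iff}).
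\end{itemize}
\par
The paper is arranged as follows. Section \ref{sec:back} recalls the differential equations for the residual measures and collects some inequalities for log-concave pdf's. Section \ref{sec:crit} introduces the critical age and the comparison tools. In Section \ref{sec:lc} we compare two log-concave lifetimes, with an application to the past varentropy. In Section \ref{sec:gen} we drop the shape constraint on the second lifetime, construct the families with a common residual varentropy, and discuss the Weibull, normal and gamma laws.
\par
The words increasing and decreasing are used in the weak sense. The symbol $=_{st}$ stands for equality in law, and $[X|B]$ has the conditional law of $X$ given $B$. Values of a function at the endpoints of the support are one-sided limits, and $\log 0=-\infty$.

\section{Background}\label{sec:back}

By a {\em lifetime} we mean a random variable $X$ whose pdf $f$ is positive on an interval $(0,b)$, with $0<b\leq\infty$, vanishes elsewhere, and satisfies $\mathbb E[(\log f(X))^2]<\infty$. We call $X$ log-concave if $f$ is log-concave, in which case the moment condition is automatic. We denote by $\overline F$ the survival function, by $\lambda=f/\overline F$ the hazard rate, and by $\Lambda=-\log\overline F$ the cumulative hazard rate. The entropy and the varentropy are
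$$
H(X)=\mathbb E[-\log f(X)],\qquad V(X)={\rm Var}[-\log f(X)].
$$
For the residual lifetime $X_t=[X-t|X>t]$ we set
\begin{equation}\label{eq:def}
v(t)=V(X_t),\qquad N(t)=e^{H(X_t)},\qquad m(t)=H(X_t)+\log\lambda(t),
\end{equation}
so that $\lambda=e^m/N$. Note that $m(t)$ and $v(t)$ are the mean and the variance of
$$
T_t=[\log f(t)-\log f(X)\,|\,X>t].
$$
In the language of \cite{DPS}, $\lambda(t)e^{-T_t}$ is the pdf-related random variable of $X_t$.

\begin{definition}\rm
Two lifetimes $X$ and $Y$ are {\em varentropy-equivalent} if they have the same support $(0,b)$ and $V(X_t)=V(Y_t)$ for all $t\in(0,b)$.
\end{definition}
The pdf and the survival function of $Y$ will be denoted by $g$ and $\overline G$. The other quantities related to $Y$ carry a tilde.
\par
Let $M=\log N+\Lambda$. Then $-\log f=M-m$, and
\begin{equation}\label{eq:int}
\overline F M=-\int_t^b f\log f\,{\rm d}x,\qquad 
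\overline F\,(M^2+v)=\int_t^b f(\log f)^2\,{\rm d}x .
\end{equation}
Hence $N$ and $v$ are locally absolutely continuous on $[0,b)$. Differentiation gives $M'=\lambda m$ and $v'=\lambda(v-m^2)$, which are the known formulas for the derivatives of the residual entropy and varentropy (cf.\ \cite{Ebr} and \cite{DP}). We write them as
\begin{equation}\label{eq:sys}
N'(t)=\psi(m(t)),\qquad N(t)\,v'(t)=\chi_t(m(t)),
\end{equation}
where
$$
\psi(x)=(x-1)e^x,\qquad \chi_t(x)=(v(t)-x^2)e^x .
$$
These equations hold almost everywhere. If $f$ is continuous on $(0,b)$, they hold everywhere on $(0,b)$ and $N,v$ are of class $C^1$. From \eqref{eq:sys} it follows that
\begin{equation}\label{eq:P}
\big(Ne^{v/2}\big)'=-\tfrac12\,e^{m+v/2}\,\big[(1-m)^2+1-v\big].
\end{equation}
\par
Let us put
$$
\theta(t)=\sqrt{1+v(t)}-1,\qquad q_t(x)=x^2+2x-v(t)=(x-\theta(t))(x+2+\theta(t)).
$$
Then $\psi'(x)=xe^x$ and $\chi_t'(x)=-q_t(x)e^x$. Thus $\chi_t$ attains its maximum
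$$
B(t)=2\theta(t)e^{\theta(t)}
$$
only at $x=\theta(t)$, and decreases strictly to $-\infty$ on $[\theta(t),\infty)$.

\begin{definition}\rm
Given $v$, a {\em solution} on an interval is a pair $(N,m)$ that satisfies \eqref{eq:sys} almost everywhere, with $N$ positive and locally absolutely continuous. It is {\em principal} if $m$ is continuous and $m>\theta$.
\end{definition}
\par
Suppose now that $f$ is log-concave or $C^1$ on $(0,b)$. With $\alpha=f'/f$ and $Q(t)=q_t(m(t))$, direct calculations give
\begin{align}
m'&=\lambda m+\alpha, \label{eq:m}\\
\big[\overline F\,(v-m^2)\big]'&=-2\overline F\, m\,m', \label{eq:vm}\\
Q'&=\lambda Q+2\lambda m^2+2(m+1)\alpha. \label{eq:Q}
\end{align}
These identities hold at every point of $(0,b)$ for one-sided derivatives. The left and right derivatives of $\log f$ satisfy $\alpha_-\geq\alpha_+$.
\par
For a log-concave lifetime the hazard rate is increasing, and
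\begin{equation}\label{eq:v1}
v(t)\leq 1,\qquad 0\leq t<b.
\end{equation}
This is the one-dimensional case of the varentropy bound of Nguyen and Wang (see Theorem 2.3 of Fradelizi {\em et al.}\ \cite{FMW}, and also \cite{DP}). We denote by $x_0\in[0,b]$ the smallest mode. A log-concave pdf is either increasing, in which case $b<\infty$, or eventually strictly decreasing. Since $v(t)=0$ exactly when $f$ is constant on $(t,b)$, in the second case $v>0$ on $[0,b)$.

\begin{lemma}\label{lem:lc}
Let $X$ be a log-concave lifetime.
\begin{itemize}
\item[(a)] On $[x_0,b)$ one has $0\leq m\leq1$ and $m^2/3\leq v\leq 2m-m^2$. The last inequality can also be written as $Q\geq 2m^2$, or as $(1-m)^2\leq 1-v$.
\item[(b)] If $0<t<b$ and $m(t)<0$, then $\alpha_+(t)\geq\lambda(t)\,(e^{|m(t)|}-1)$.
\item[(c)] The function $m$ is increasing on $(0,x_0)$.
\item[(d)] If $f$ is increasing, then $m\leq0$ and $v'\leq0$ on $(0,b)$. In particular \eqref{eq:C} holds.
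\end{itemize}
\end{lemma}
\begin{proof}
(a) For $t\geq x_0$ the function $x\mapsto\log f(t)-\log f(x)$ is nonnegative, increasing and convex on $(t,b)$. Hence the length $L(y)$ of the set where it does not exceed $y$ is concave in $y\geq0$. The law of $T_t$ is $\lambda(t)e^{-y}\,{\rm d}L(y)$. It consists of a possible atom at $0$ and of a density $e^{-y}w(y)$, with $w$ decreasing. Both $(1-y)e^{-y}$ and $y(2-y)e^{-y}$ have zero integral on $(0,\infty)$, and therefore
$$
\mathbb E[1-T_t]\geq\int_0^\infty(1-y)e^{-y}[w(y)-w(1)]\,{\rm d}y\geq0,
$$
$$
\mathbb E[T_t(2-T_t)]=\int_0^\infty y(2-y)e^{-y}[w(y)-w(2)]\,{\rm d}y\geq0 .
$$
This gives the upper bounds. By Khinchine's representation of unimodal laws (see \cite{DJ}), $T_t=_{st}UZ$, with $U$ uniform on $(0,1)$ and independent of $Z\geq0$. Thus $\mathbb E[T_t^2]=\mathbb E[Z^2]/3\geq 4m^2/3$.
\par
(b) If $m(t)<0$, then $t<x_0$ and $|m(t)|\leq\log(f(x_0)/f(t))$. The claim follows from
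$$
f(x_0)-f(t)=\int_t^{x_0}\alpha f\,{\rm d}x\leq\alpha_+(t)\overline F(t).
$$
\par
(c) On $(0,x_0)$ we have $\alpha\geq0$. The right-hand side of \eqref{eq:m} is then nonnegative where $m\geq0$, and by (b) also where $m<0$.
\par
(d) Clearly $m\leq0$, with equality on $[x_0,b)$. By (c), $m^2$ is decreasing. Since $(\overline Fv)'=-fm^2$ and $v$ is bounded, we get $v(t)=\mathbb E[m(X)^2|X>t]\leq m(t)^2$, that is, $v'(t)\leq0$.
\end{proof}

\section{The critical age}\label{sec:crit}

For given $v$, the system \eqref{eq:sys} is an implicit differential equation for $N$. It becomes singular where $Q=0$, that is, where $m=\theta$ or $m=-2-\theta$. In the smooth case these are folded singular points of the kind studied by Davydov \cite{Dav}. The arguments below are direct and do not use that theory.

\begin{definition}\rm
Let $X$ be a log-concave lifetime with eventually strictly decreasing pdf. A point $\tau\in[0,b)$ is a {\em critical age} of $X$ if $m(\tau)=\theta(\tau)$, i.e.\ if
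$$
1+H(X_\tau)+\log\lambda(\tau)=\sqrt{1+V(X_\tau)}.
$$
\end{definition}

\begin{proposition}\label{pr:crit}
Let $X$ be a log-concave lifetime with eventually strictly decreasing pdf. If \eqref{eq:C} fails, then $m>\theta$ on $[0,b)$. If \eqref{eq:C} holds, then $X$ has exactly one critical age $\tau$, and:
\begin{itemize}
\item[(a)] $\tau<x_0$, with $m<\theta$ on $(0,\tau)$ and $m>\theta$ on $(\tau,b)$;
\item[(b)] $v'(\tau)=2\lambda(\tau)\theta(\tau)>0$;
\item[(c)] if $0<s\leq\tau$ and $v'(s)>0$, then $v'>0$ on $[s,\tau]$;
\item[(d)] if $v$ is increasing on $[x_0,b)$, then it is increasing on $[\tau,b)$.
\end{itemize}
\end{proposition}
\begin{proof}
Since $v>0$, Lemma \ref{lem:lc}(a) gives $m>0$ and $Q>0$ on $[x_0,b)$, so that $m>\theta$ there. Hence, near any zero of $m-\theta$ in $[0,b)$, we have $m>0$ and $\alpha\geq0$. By \eqref{eq:Q}, near such a zero
$$
(\overline FQ)'=2fm^2+2(m+1)\alpha\overline F>0 .
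$$
Thus $m-\theta$ is positive just after each of its zeros, and negative just before each positive zero. It follows that there is at most one zero. There is one exactly when $m(0)\leq\theta(0)$, which is \eqref{eq:C}. This proves the first assertions and (a). Part (b) follows from $v-\theta^2=2\theta$.
\par
The function $\overline F(v-m^2)$ has the sign of $v'$. By \eqref{eq:vm} and Lemma \ref{lem:lc}(c), on $(0,x_0)$ it increases as long as $m\leq0$ and decreases afterwards. In particular it decreases on $[\tau,x_0]$. Parts (c) and (d) follow.
\end{proof}

\begin{example}\label{ex:normal1}\rm
Let $Z$ be standard normal, with hazard rate $h$, and let $X=[Z-c|Z>c]$. At the age $t=z-c$ one has
$$
m=\frac{1+zh(z)-z^2}{2},\qquad v=\frac12+\frac{zh(z)\,[1+z^2-zh(z)]}{4}.
$$
By Proposition \ref{pr:crit}, the equation $1+m=\sqrt{1+v}$ has a unique real root $z^*$, which is negative. Numerically, $z^*\approx-0.607$. Condition \eqref{eq:C} holds if and only if $c\leq z^*$, and then $\tau=z^*-c$.
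\end{example}

The next lemma compares two solutions of \eqref{eq:sys}. From now on we write
$$
\Delta=N-\widetilde N .
$$

\begin{lemma}\label{lem:comp}
Let $v$ be positive and $C^1$ on an interval $J$, and let $(N,m)$ and $(\widetilde N,\widetilde m)$ be solutions on $J$.
\begin{itemize}
\item[(a)] Assume that $m$ and $\widetilde m$ are continuous and that, for all $t\in J$, $q_t$ has no zero on the closed segment joining $m(t)$ and $\widetilde m(t)$. Then, for some point $\xi=\xi(t)$ of this segment,
\begin{equation}\label{eq:lin}
\Delta'=-\frac{\xi}{q_t(\xi)}\,v'\Delta .
\end{equation}
Consequently, either $\Delta$ has no zero in $J$, or the two solutions coincide.
\item[(b)] If both solutions are principal, then (a) applies and $|\Delta|e^{v/2}$ is decreasing.
\item[(c)] Assume that $(N,m)$ is principal and that $v'\geq0$ on $J$. Then, for any fixed $s\in J$,
\begin{equation}\label{eq:W}
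W(t)=\Delta(t)\exp\left(\int_s^t\frac{m}{Q}\,v'\,{\rm d}x\right)
\end{equation}
is increasing on $J$. Moreover, $W'>0$ at almost every point where $\widetilde m\neq m$.
\end{itemize}
\end{lemma}
\begin{proof}
From \eqref{eq:sys} we have $\Delta'=\psi(m)-\psi(\widetilde m)$ and $v'\Delta=\chi_t(m)-\chi_t(\widetilde m)$.
\par
(a) Eq.\ \eqref{eq:lin} follows from Cauchy's mean value theorem. Its coefficient is locally bounded, so by Gronwall's inequality $\Delta$ vanishes everywhere or nowhere. If $\Delta\equiv0$ then $m\equiv\widetilde m$, because $\chi_t$ is strictly monotone on the segment.
\par
(b) Here $q_t>0$ on the segment, and \eqref{eq:lin} gives
$$
(\Delta e^{v/2})'=-\frac{(v-\xi^2)\,v'}{2q_t(\xi)}\,\Delta e^{v/2}.
$$
Both $v-m^2$ and $v-\widetilde m^2$ have the sign of $v'$. Since $m,\widetilde m>0$, so does $v-\xi^2$.
\par
(c) Fix $t$, and let $r=m/Q>0$ and $\Phi=\psi+r\chi_t$. Then $\Delta'+rv'\Delta=\Phi(m)-\Phi(\widetilde m)$, and
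$$
\Phi'(x)=e^x\,[x-rq_t(x)]=-re^x(x-m)\left(x+\frac vm\right).
$$
Thus $m$ is the unique maximum point of $\Phi$ on $[-v/m,\infty)$. The assumption $v'\geq0$ gives $m\leq\sqrt v$ and $\widetilde m\geq-\sqrt v$. Hence $\widetilde m\geq -v/m$, and the claim follows.
\end{proof}

Part (c) requires no regularity of $\widetilde m$. It yields an extremal property of the critical age: for a given residual varentropy, the residual entropy at that age is as large as possible.

\begin{proposition}\label{pr:max}
Let $X$ be a log-concave lifetime with critical age $\tau$. Let $Y$ be any lifetime with the same support such that $V(Y_t)=V(X_t)$ for $\tau<t<b$. Then $\Delta(\tau)\geq0$. If $v'\geq0$ on an interval $J=(\tau,t_1)$, then the function $W$ in \eqref{eq:W} is nonnegative on $J$.
\end{proposition}
\begin{proof}
We have $\widetilde Nv'=\chi_t(\widetilde m)\leq B$ almost everywhere on $(\tau,b)$. By continuity,
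$$
\widetilde N(\tau)v'(\tau)\leq B(\tau)=N(\tau)v'(\tau).
$$
Since $v'(\tau)>0$, we get $\Delta(\tau)\geq0$. The exponential factor in \eqref{eq:W} is positive and increasing on $J$, so it has a finite nonnegative limit as $t\downarrow\tau$. Hence $W(\tau^+)\geq0$, and $W$ is increasing by Lemma \ref{lem:comp}(c).
\end{proof}

We now show that equality of two residual lifetimes propagates back to the origin, across both kinds of singular points.

\begin{proposition}\label{pr:back}
Let $X$ and $Y$ be varentropy-equivalent, where $f$ is log-concave and $g$ is either log-concave or $C^1$ on $(0,b)$. If $X_{s}=_{st}Y_{s}$ for some $s\in[0,b)$ with $v(s)>0$, then $X=_{st}Y$.
\end{proposition}
\begin{proof}
Let $t_0\leq s$ be the smallest number such that $\lambda=\widetilde\lambda$ on $(t_0,b)$, and suppose that $t_0>0$. Then $v(t_0)>0$. At $t_0$ we have $\Delta=0$, $m=\widetilde m$, $\lambda=\widetilde\lambda$ and $\alpha_+=\widetilde\alpha_+$. We shall prove that the two solutions coincide on a left neighbourhood of $t_0$, which is a contradiction because $\lambda=e^m/N$. If $Q(t_0)\neq0$, this follows from Lemma \ref{lem:comp}(a).
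\par
Let $Q(t_0)=0$. Then $t_0<x_0$ by Lemma \ref{lem:lc}(a), and $v'=2\lambda m$ at $t_0$. By \eqref{eq:Q}, the left derivatives of $Q$ and $\widetilde Q$ at $t_0$ are both of the form
\begin{equation}\label{eq:left}
2\lambda m^2+2(m+1)a,\qquad\hbox{with } a\geq\alpha_+(t_0)\geq0 .
\end{equation}
\par
Suppose first that $m(t_0)=\theta(t_0)$. Then \eqref{eq:left} is positive. On a left neighbourhood of $t_0$ we thus have $m,\widetilde m\in(0,\theta)$ and $v'>0$. Lemma \ref{lem:comp}(a) applies there with $\xi/q_t(\xi)<0$, so that $|\Delta|$ is increasing. Since $\Delta(t_0)=0$, the solutions coincide.
\par
Suppose now that $m(t_0)=-2-\theta(t_0)$, and let $\kappa=\lambda(t_0)m(t_0)^2$. The function $(e^x-1)/x^2$ is increasing for $x\geq2$, so Lemma \ref{lem:lc}(b) gives $\alpha_+(t_0)\geq\kappa(e^2-1)/4$. As $m(t_0)+1\leq-1$, the quantity \eqref{eq:left} is at most $-\gamma\kappa$, where
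$$
\gamma=\frac{e^2-5}{2}>1 .
$$
Hence $m$ and $\widetilde m$ are smaller than $-2-\theta$ on a left neighbourhood of $t_0$, and Lemma \ref{lem:comp}(a) applies there. As $t\uparrow t_0$,
$$
q_t(\xi)\geq\min\{Q(t),\widetilde Q(t)\}\geq(\gamma+o(1))\,\kappa\,(t_0-t),\qquad |\xi v'|\to2\kappa .
$$
Choose $p\in(2/\gamma,2)$. By \eqref{eq:lin}, $|\Delta'|\leq p|\Delta|/(t_0-t)$ for $t$ close to $t_0$, so that $|\Delta(t)|/(t_0-t)^p$ is increasing there. On the other hand, $m$ and $\widetilde m$ are locally Lipschitz. Therefore $\Delta'=\psi(m)-\psi(\widetilde m)=O(t_0-t)$, and $\Delta=O((t_0-t)^2)$. The increasing nonnegative ratio above thus tends to $0$. It must vanish, and the solutions coincide.
\end{proof}

\section{Results for log-concave lifetimes}\label{sec:lc}

In this section both lifetimes are log-concave. No assumption is made on the behaviour of their common residual varentropy.

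\begin{theorem}\label{th:inj}
Let $X$ and $Y$ be varentropy-equivalent log-concave lifetimes. If both satisfy \eqref{eq:C}, and in particular if $f(0)=g(0)=0$, then $X=_{st}Y$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:lc}(d) and Proposition \ref{pr:crit}(b), either both pdf's are eventually strictly decreasing, or both are increasing.
\par
In the first case, we may assume that the critical ages satisfy $\tau\leq\widetilde\tau$. Suppose that $\tau<\widetilde\tau$. We have $v'>0$ just after $\tau$, and hence on $(\tau,\widetilde\tau]$ by Proposition \ref{pr:crit}(c) applied to $Y$. Moreover $\widetilde m<\theta<m$ on $(\tau,\widetilde\tau)$. By Proposition \ref{pr:max} and Lemma \ref{lem:comp}(c), $W$ is nonnegative and strictly increasing on $(\tau,\widetilde\tau]$, so that $\Delta(\widetilde\tau)>0$. This contradicts Proposition \ref{pr:max} with $X$ and $Y$ interchanged.
\par
Therefore $\tau=\widetilde\tau$. Proposition \ref{pr:max}, used in both directions, now gives $\Delta=0$ on a right neighbourhood of $\tau$. Both solutions are principal on $(\tau,b)$, so they coincide there by Lemma \ref{lem:comp}(a). Thus $X_\tau=_{st}Y_\tau$, and Proposition \ref{pr:back} applies.
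\par
In the second case $b<\infty$. If $v\equiv0$, both lifetimes are uniform. Otherwise let $c=\sup\{t:v(t)>0\}$, so that both pdf's are constant on $(c,b)$ when $c<b$. As $t\uparrow c$, both $N(t)$ and $\widetilde N(t)$ tend to $b-c$; for $c=b$ this follows from $H(X_t)\leq\log(b-t)$. Also $m$ and $\widetilde m$ tend to $0$, since $0\leq-m(t)\leq\log(f(b)/f(t))$. Hence $m,\widetilde m\in[-1,0]$ on some interval $(s,c)$.
\par
For $x\in[-1,0]$ we have $q_t(x)\leq-|x|-v(t)$. So Lemma \ref{lem:comp}(a) applies on $(s,c)$ and gives $|\Delta'|\leq-v'|\Delta|$. Then $|\Delta|e^{-v}$ is increasing and tends to $0$ at $c$, so the solutions coincide on $(s,c)$. Thus $X_s=_{st}Y_s$, and Proposition \ref{pr:back} applies again.
\end{proof}

The sharpness of \eqref{eq:C} is shown in Remark \ref{rem:sharp}. For the past varentropy of unbounded lifetimes, no such condition is needed.

\begin{corollary}
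Let $X$ and $Y$ be log-concave lifetimes with support $(0,\infty)$. If $V([X|X\leq t])=V([Y|Y\leq t])$ for all $t>0$, then $X=_{st}Y$.
\end{corollary}
\begin{proof}
For every $c>0$, the log-concave lifetimes $[c-X|X\leq c]$ and $[c-Y|Y\leq c]$ are varentropy-equivalent. As $c\to\infty$ their entropies tend to $H(X)$ and $H(Y)$, while the values of their pdf's at the origin tend to $0$. For large $c$ both satisfy \eqref{eq:C}, and so they have the same law by Theorem \ref{th:inj}. It remains to let $c\to\infty$.
\end{proof}

The exponential laws show that Theorem \ref{th:inj} is false without \eqref{eq:C}. They are told apart by one number, their hazard rate. The next result extends this fact by means of the limit $\lambda(b)\in(0,\infty]$. Note that it covers the case in which this limit is infinite.

\begin{theorem}\label{th:terminal}
Let $X$ and $Y$ be varentropy-equivalent log-concave lifetimes with eventually strictly decreasing pdf's. If $\lambda(b)=\widetilde\lambda(b)$, then $X=_{st}Y$. If $\lambda(b)<\widetilde\lambda(b)$, then $\lambda(t)<\widetilde\lambda(t)$ and $H(X_t)>H(Y_t)$ at all ages $t$ beyond both modes.
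\end{theorem}
\begin{proof}
Let $J=(\max\{x_0,\widetilde x_0\},b)$. On $J$ both solutions are principal and satisfy the bounds of Lemma \ref{lem:lc}(a). If they coincide, then $X=_{st}Y$ by Proposition \ref{pr:back}. Otherwise $\Delta$ has no zero in $J$. By symmetry, it suffices to show that $\Delta>0$ implies $\lambda<\widetilde\lambda$ on $J$ and $\lambda(b)<\widetilde\lambda(b)$.
\par
Let $\delta=\log(N/\widetilde N)>0$, so that $\log(\widetilde\lambda/\lambda)=\delta+\widetilde m-m$. Where $v'\geq0$ we have $\chi_t(m)\geq\chi_t(\widetilde m)$, and hence $\widetilde m\geq m$. Where $v'<0$ we have $1\geq m>\widetilde m>\sqrt v$, and hence
$$
\frac{\widetilde\lambda}{\lambda}=\frac{m^2-v}{\widetilde m^2-v}\geq\frac{m^2}{\widetilde m^2}\geq e^{2(m-\widetilde m)} .
$$
In both cases
\begin{equation}\label{eq:ratio}
\widetilde\lambda\geq e^{2\delta/3}\lambda .
\end{equation}
The identity $\lambda(v-m^2)=\widetilde\lambda(v-\widetilde m^2)$ gives $(m+\widetilde m)(\lambda m-\widetilde\lambda\widetilde m)=(\lambda-\widetilde\lambda)(v+m\widetilde m)$. Since $\delta'=\lambda(m-1)-\widetilde\lambda(\widetilde m-1)$, we obtain
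\begin{equation}\label{eq:A}
\delta'=(\widetilde\lambda-\lambda)A,\qquad 
A=\frac{1-v-(1-m)(1-\widetilde m)}{m+\widetilde m}=1-\widetilde m-\frac{v-\widetilde m^2}{m+\widetilde m}.
\end{equation}
By Lemma \ref{lem:lc}(a), $A\geq0$, so that $\delta$ is increasing. Fix $s\in J$. From \eqref{eq:ratio}, $\widetilde\lambda/\lambda\geq e^{2\delta(s)/3}>1$ on $[s,b)$. It only remains to exclude that $\lambda(b)=\widetilde\lambda(b)=\infty$.
\par
In that case $N$ and $\widetilde N$ tend to $0$ at $b$. For both lifetimes, the quantity $e^m[(1-m)^2+1-v]$ lies between $1-v$ and $2e(1-v)$. Integrating \eqref{eq:P} over $(t,b)$ we thus get $N\leq2e\widetilde N$ on $J$. So $\delta$ is bounded, and \eqref{eq:ratio} and \eqref{eq:A} yield
\begin{equation}\label{eq:fin}
\int_s^b\widetilde\lambda A\,{\rm d}t<\infty .
\end{equation}
We claim that
\begin{equation}\label{eq:25}
25A\geq1-\widetilde m-\frac{v-\widetilde m^2}{v}.
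\end{equation}
If $v\geq\widetilde m^2$, this follows from $A\geq0$ and $m+\widetilde m\geq v$. If $v<\widetilde m^2$, then $A\geq1-\widetilde m$ and $A\geq(\widetilde m^2-v)/2$, and it is enough to check that $(\widetilde m^2-v)/v\leq24A$. Recall that $v\geq\widetilde m^2/3$. For $\widetilde m\leq1/2$, the left-hand side is at most $2$ while $A\geq1/2$. For $\widetilde m>1/2$, we have $v\geq1/12$, so the left-hand side is at most $12(\widetilde m^2-v)\leq24A$.
\par
Multiplying \eqref{eq:25} by $\widetilde\lambda$, we find $25\widetilde\lambda A\geq-[\log(\widetilde Nv)]'$. Since $\widetilde Nv\to0$ at $b$, this contradicts \eqref{eq:fin}.
\end{proof}

\begin{corollary}\label{cor:two}
At most two log-concave distributions on a bounded interval $(0,b)$ can have the same residual varentropy. If there are two, exactly one of them has an increasing pdf.
\end{corollary}
\begin{proof}
On a bounded support one has $\lambda(b)=\infty$. So Theorem \ref{th:terminal} allows at most one eventually strictly decreasing pdf. By Lemma \ref{lem:lc}(d), Theorem \ref{th:inj} allows at most one increasing pdf.
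\end{proof}

\begin{example}\rm
The bound of Corollary \ref{cor:two} is attained by the pdf's proportional to $e^{x}$ and $e^{-x}$ on $(0,1)$. At every age their residual lifetimes are reflections of each other, and so have the same varentropy.
\end{example}

\begin{corollary}\label{cor:lc}
Let $X$ be a log-concave lifetime having a critical age and an unbounded hazard rate. If $Y$ is log-concave and varentropy-equivalent to $X$, then $X=_{st}Y$.
\end{corollary}
\begin{proof}
By Theorem \ref{th:inj} it suffices to show that $Y$ satisfies \eqref{eq:C}. If not, $g$ is eventually strictly decreasing and $\widetilde m>\theta$ on $[0,b)$. Then $\Delta(\tau)>0$, and $\Delta>0$ on $(\tau,b)$ by Lemma \ref{lem:comp}(a). Beyond the mode of $X$ we get $\widetilde\lambda\geq1/\widetilde N>1/N\geq\lambda/e$, so that $\widetilde\lambda(b)=\infty$. Theorem \ref{th:terminal} then gives $X=_{st}Y$, which is absurd because $X$ satisfies \eqref{eq:C}.
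\end{proof}

For instance, Corollary \ref{cor:lc} applies to the beta laws with both parameters greater than one.

\section{Residual varentropy and lifetimes of arbitrary shape}\label{sec:gen}

We now remove the shape constraint on $Y$. In exchange, we assume that the residual varentropy of $X$ increases after the mode. A sufficient condition for this is given in Theorem 5.2 of \cite{DPS}.

\begin{theorem}\label{th:free}
Let $X$ be a log-concave lifetime with critical age $\tau$ and unbounded hazard rate, and let $v$ be increasing on $[x_0,b)$. Let $Y$ be any lifetime with the same support.
\begin{itemize}
\item[(a)] If $V(Y_t)=V(X_t)$ for all $t\in(\tau,b)$, then $Y_\tau=_{st}X_\tau$.
\item[(b)] If $Y$ is varentropy-equivalent to $X$ and $g$ is $C^1$ on $(0,b)$, then $Y=_{st}X$.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{pr:crit}(d), $v'\geq0$ on $J=(\tau,b)$. Take $s=x_0$ in \eqref{eq:W}. By Lemma \ref{lem:comp}(c) and Proposition \ref{pr:max}, $W$ is increasing and nonnegative on $J$. On $[x_0,b)$, Lemma \ref{lem:lc}(a) gives $m/Q\leq1/(2m)\leq1/v$. Since $\Delta<N$, for $t\geq x_0$ we have
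$$
W(t)\leq N(t)\,\frac{v(t)}{v(x_0)}\leq\frac{e}{\lambda(t)\,v(x_0)} .
$$
The right-hand side tends to $0$ as $t\to b$. Hence $W\equiv0$. It follows that $\widetilde N=N$ on $J$, and by Lemma \ref{lem:comp}(c) that $\widetilde m=m$ almost everywhere on $J$. The hazard rates thus agree almost everywhere on $J$, which proves (a). Part (b) follows from Proposition \ref{pr:back}.
\end{proof}

The next theorem shows what happens when the critical age is absent or the hazard rate is bounded.

\begin{theorem}\label{th:exist}
Let $X$ be a log-concave lifetime with support $(0,\infty)$. Assume that either
\begin{itemize}
\item[(i)] condition \eqref{eq:C} fails and $v'$ is bounded above, or
\item[(ii)] the hazard rate is bounded.
\end{itemize}
Then there is a continuum of differently distributed lifetimes that are varentropy-equivalent to $X$. Their pdf's are continuous on $(0,\infty)$, and are of class $C^k$ if $f$ is.
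\par
In case (i), assume further that $f\in C^2[0,\infty)$, that $(\log f)''<0$ on $[0,\infty)$, and that
\begin{equation}\label{eq:tail}
|v'(t)|+|v''(t)|+|v'''(t)|=o(1-v(t)),\qquad t\to\infty .
\end{equation}
Then these lifetimes can be chosen log-concave.
\end{theorem}
\begin{proof}
{\em Step 1: reduction to an ordinary differential equation.} For $u>0$ and $z<\max_x(u-x^2)e^x$, let $\Gamma(u,z)$ be the unique root $x>\sqrt{1+u}-1$ of $(u-x^2)e^x=z$. By the implicit function theorem, $\Gamma$ is smooth. The principal solutions of \eqref{eq:sys} correspond to the positive solutions of
\begin{equation}\label{eq:ode}
\widetilde N'=\psi(\widetilde m),\qquad \widetilde m=\Gamma(v,\widetilde Nv'),
\end{equation}
in the domain $D=\{(t,n):nv'(t)<B(t)\}$. The right-hand side is continuous, and locally Lipschitz in $\widetilde N$. Hence local existence and uniqueness hold in $D$.
\par
Suppose that $\widetilde N$ is a bounded positive solution on $(0,\infty)$, and that $\widetilde\lambda=e^{\widetilde m}/\widetilde N$ is bounded near $0$. Since $\widetilde\lambda\geq1/\sup\widetilde N$, it is the hazard rate of a random variable $Y$ with support $(0,\infty)$. Let $\widetilde M=\log\widetilde N+\widetilde\Lambda$. By \eqref{eq:sys} we have $\widetilde M'=\widetilde\lambda\widetilde m>0$, and
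$$
(\overline G\widetilde M)'=g\log g,\qquad \big[\overline G(\widetilde M^2+v)\big]'=-g(\log g)^2 .
$$
Both differentiated functions vanish at infinity, because $\widetilde M$ is increasing, $\widetilde M-\widetilde\Lambda$ is bounded above and $v\leq1$. Comparison with \eqref{eq:int} shows that $Y$ is a lifetime with $H(Y_t)=\log\widetilde N(t)$ and $V(Y_t)=v(t)$. In particular, distinct solutions give distinct laws. If $f\in C^k$ with $k\geq0$, then $v'\in C^k$, and so $g\in C^k$. It remains to find a continuum of such solutions.
\par
{\em Step 2: case (i).} Here $0<f(0)<\infty$, so that $m$ and $v'$ are continuous on $[0,\infty)$. Moreover $(N,m)$ is principal on $[0,\infty)$. By \eqref{eq:P} and \eqref{eq:v1}, $N$ is bounded and $\int_0^\infty(1-v)\,{\rm d}t<\infty$. Let $K>0$ be an upper bound of $v'$. Then
$$
\int_t^\infty(1-v)\,{\rm d}x\geq\frac{(1-v(t))^2}{2K},
$$
so that $v(t)\to1$. By Lemma \ref{lem:lc}(a) also $m(t)\to1$, and thus $Nv'=\chi_t(m)\to0$. Hence the positive continuous function $B-Nv'$ has a positive limit, and so a positive infimum $\varepsilon$ on $[0,\infty)$.
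\par
Solve \eqref{eq:ode} with $\widetilde N(0)=N(0)+\eta$, where $0<\eta<\varepsilon/(2K\sqrt e)$. By Lemma \ref{lem:comp}(b), as long as the solution exists we have
\begin{equation}\label{eq:close}
0<\widetilde N-N\leq\eta\sqrt e ,
\end{equation}
and therefore $\widetilde Nv'\leq B-\varepsilon/2$. So the solution exists on $[0,\infty)$ and is bounded, as required.
\par
{\em Step 3: case (ii).} Now $v'\leq\lambda v$ is bounded above. By Step 2 we may thus assume that $X$ has a critical age $\tau$. On $[x_0,\infty)$ we have $N\geq1/\lambda(\infty)$. Solve \eqref{eq:ode} with $\widetilde N(x_0)=N(x_0)-\eta$, where $0<\eta\sqrt e<1/\lambda(\infty)$. For $t\geq x_0$, Lemma \ref{lem:comp}(b) gives $0<N-\eta\sqrt e\leq\widetilde N<N$. Hence $\widetilde Nv'\leq\max\{0,Nv'\}<B$, and the solution exists and is bounded on $[x_0,\infty)$.
\par
Let $(t_1,\infty)\subseteq(0,\infty)$ be its maximal interval. By \eqref{eq:P} and \eqref{eq:v1}, $\widetilde Ne^{v/2}$ is decreasing. Also $\widetilde N'\geq\min\psi=-1$. So $\widetilde N$ has a finite positive limit at $t_1$. Suppose that $t_1>0$. By maximality $\widetilde N(t_1)v'(t_1)=B(t_1)$, and therefore
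\begin{equation}\label{eq:exit}
v'(t_1)>0,\qquad \widetilde N(t_1)\geq N(t_1).
\end{equation}
The second inequality is strict if $t_1>\tau$. But $\widetilde N<N$ for $t>\max\{t_1,\tau\}$ by Lemma \ref{lem:comp}(a), so we must have $t_1\leq\tau$.
\par
By Proposition \ref{pr:crit}, $v'>0$ on $[t_1,s]$ for some $s>\tau$. We apply Lemma \ref{lem:comp}(c) on $(t_1,s]$, with $(\widetilde N,\widetilde m)$ as the principal solution. For $t\leq s$ the exponential factor in \eqref{eq:W} is at most $1$, and we obtain
$$
\widetilde N(t)-N(t)\leq\widetilde N(s)-N(s)<0,\qquad t_1<t\leq s .
$$
This contradicts \eqref{eq:exit}, so $t_1=0$. Finally, $v'=\lambda(v-m^2)$ is bounded near $0$, because $f$ and $f(\log f)^2$ are bounded. Hence $\widetilde m$ and $\widetilde\lambda$ are bounded near $0$, as required.
\par
{\em Step 4: log-concavity.} Consider the solutions of Step 2 under the additional assumptions. From \eqref{eq:m} and $\widetilde\lambda=e^{\widetilde m}/\widetilde N$ we get
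\begin{equation}\label{eq:logg}
(\log g)''=\widetilde m''-\widetilde\lambda(1+\widetilde m)\widetilde m'-\widetilde\lambda^2\,\widetilde m(1-\widetilde m).
\end{equation}
The following estimates, as $t\to\infty$, are uniform in $\eta$ because $\widetilde N$ is uniformly bounded. Let $z=\widetilde Nv'$, which is $o(1-v)$ by \eqref{eq:tail}. Since $\Gamma(1,0)=1$ and $\partial_u\Gamma(1,0)=1/2$, we have $1-\widetilde m=(1/2+o(1))(1-v)$. Moreover,
$$
z'=\psi(\widetilde m)v'+\widetilde Nv'',\qquad 
z''=\psi'(\widetilde m)\widetilde m'v'+2\psi(\widetilde m)v''+\widetilde Nv''' .
$$
Differentiating $\widetilde m=\Gamma(v,z)$ shows that $\widetilde m'$, and then $\widetilde m''$, are $o(1-v)$. As $\widetilde\lambda$ is uniformly bounded away from $0$, Eq.\ \eqref{eq:logg} becomes
$$
(\log g)''=-\big(\tfrac12+o(1)\big)\,\widetilde\lambda^2(1-v).
$$
Thus $(\log g)''\leq0$ on some interval $[R,\infty)$ that does not depend on $\eta$.
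\par
By \eqref{eq:ode}, the right-hand side of \eqref{eq:logg} is a continuous function of the point $(t,\widetilde N(t))$. At the points $(t,N(t))$ it equals $(\log f)''(t)<0$. By \eqref{eq:close}, it is then negative on $[0,R]$ for all small $\eta$.
\end{proof}

The last two theorems combine into a necessary and sufficient condition.

\begin{theorem}\label{th:iff}
Let $X$ be a lifetime with support $(0,\infty)$ and with log-concave pdf of class $C^1$. Assume that $v$ is increasing on $[x_0,\infty)$ and that $v'$ is bounded above. Then the following statements are equivalent:
\begin{itemize}
\item[(i)] every lifetime with $C^1$ pdf on $(0,\infty)$ which is varentropy-equivalent to $X$ has the same law as $X$;
\item[(ii)] the hazard rate of $X$ is unbounded, and $1+H(X)+\log f(0)\leq\sqrt{1+V(X)}$.
\end{itemize}
\end{theorem}
\begin{proof}
If (ii) holds, then $X$ has a critical age by Proposition \ref{pr:crit}, and (i) follows from Theorem \ref{th:free}(b). If (ii) fails, then (i) fails by Theorem \ref{th:exist}.
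\end{proof}

In the following examples we say that $X$ is {\em determined} if it has property (i) of Theorem \ref{th:iff}. We denote by $E$ and $E'$ independent standard exponential random variables. Note that \eqref{eq:tail} holds whenever, for large $t$,
\begin{equation}\label{eq:phi}
v(t)=\phi(t^{-k}),\qquad k>0,\quad \phi\in C^3[0,\infty),\quad\phi(0)=1,\quad\phi'(0)<0 .
\end{equation}
Indeed, in this case $1-v$ is of exact order $t^{-k}$, while $v^{(j)}=O(t^{-k-j})$ for $j=1,2,3$. Condition \eqref{eq:tail} is unaffected by a shift of the age.

\begin{example}\rm
Let $X$ be Weibull, with $\overline F(x)=\exp(-x^k)$ and $k>1$. Then $(\log f)''<0$, $f(0)=0$ and $\lambda(\infty)=\infty$. Moreover $v$ increases after the mode, by Example 5.1 of \cite{DPS}. Hence $X$ has a critical age $\tau\in(0,x_0)$. By Theorem \ref{th:free}, $X_c$ is determined for all $c\in[0,\tau]$, and in particular $X$ itself is determined. On the other hand,
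$$
v(t)={\rm Var}\left[E-\Big(1-\frac1k\Big)\log\big(1+t^{-k}E\big)\right]
$$
has the form \eqref{eq:phi}, with $\phi'(0)=-2(1-1/k)$. By Theorem \ref{th:exist}, for every $c>\tau$ a continuum of log-concave lifetimes with $C^\infty$ pdf is varentropy-equivalent to $X_c$. This includes all ages $c$ beyond the mode.
\end{example}

\begin{example}\label{ex:normal2}\rm
Let $X=[Z-c|Z>c]$ be the truncated normal lifetime of Example \ref{ex:normal1}. Write $Z^2/2=\ell(\Lambda_Z(Z))$, where $\Lambda_Z$ is the cumulative hazard rate of $Z$. With $s=\Lambda_Z(z)$ we have
$$
V([Z|Z>z])=\tfrac12\,\mathbb E\big[(\ell(s+E)-\ell(s+E'))^2\big].
$$
For $z>0$, the derivative
$$
\ell'(s)=\frac{z}{h(z)}=\int_0^\infty e^{-y-y^2/(2z^2)}\,{\rm d}y
$$
is positive and increasing. So the residual varentropy increases after the mode. Furthermore, for $z>0$ the pdf of $[(Z^2-z^2)/2\,|\,Z>z]$ is proportional to $e^{-y}(1+2y/z^2)^{-1/2}$. This gives \eqref{eq:phi} in the variable $z$, with $k=2$ and $\phi'(0)=-2$.
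\par
By Theorem \ref{th:iff}, $X$ is determined if and only if $c\leq z^*\approx-0.607$. For $c>z^*$, and in particular for the half-normal law, Theorem \ref{th:exist} provides a continuum of log-concave lifetimes with the same residual varentropy.
\end{example}

\begin{example}\rm
A gamma lifetime with shape parameter at least $1$ is log-concave and has a bounded hazard rate. By Theorem \ref{th:exist} it is not determined, even among $C^\infty$ pdf's. However, if the shape parameter exceeds $1$, Theorem \ref{th:inj} shows that no other log-concave pdf vanishing at the origin has the same residual varentropy.
\end{example}

\begin{remark}\label{rem:sharp}\rm
Theorem \ref{th:inj} becomes false if any $\varepsilon>0$ is added to the right-hand side of \eqref{eq:C}. In Example \ref{ex:normal2}, take $c>z^*$ so close to $z^*$ that $m(0)<\theta(0)+\varepsilon$. The log-concave lifetimes constructed in Theorem \ref{th:exist} have $\widetilde m(0)\to m(0)$ as $\eta\to0$. For small $\eta$ they therefore satisfy the relaxed condition as well, although none of them has the law of $X$.
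\end{remark}

\end{document}
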